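# Global Convergence of Kernel Stein Discrepancy Descent, With and Without Sobolev Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein discrepancy (KSD) descent moves $N$ particles deterministically towards a target known only through its score. Its objective is non-convex and can have spurious minima. The existing guarantee for its Sobolev-regularized variant assumes a source condition along the unknown trajectory. We prove global convergence of both methods with no condition on the trajectory. The target may be any smooth dissipative distribution on $\mathbb R^d$ whose score has bounded derivatives, or any smooth positive density on the torus. In particular, it may be multimodal. For a Matérn base kernel, tilted at infinity on $\mathbb R^d$, with a fixed bandwidth below a target-dependent threshold, the last iterate satisfies $\mathbb E\,\mathrm{KSD}^2=O(1/t+1/N)$. This holds for every regularization strength, without a warm start or injected noise. We also treat discrete time, prove that the limiting particles beat the Monte Carlo rate, and show that the bandwidth restriction cannot be removed.

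## 1 Introduction

A natural way to sample from an unnormalized distribution $\pi$ is to minimize a computable discrepancy between $\pi$ and a cloud of particles. KSD descent [13] does this by gradient descent on the kernel Stein discrepancy. Korba et al. [13] proved that the objective decreases, but they also showed that the particles can stop at a wrong configuration. To our knowledge, it has remained open whether the method converges globally for any broad class of targets.

Tian, Sriperumbudur, Gretton and Chen [19] approached this question through regularization. They combined Stein kernels with the gradient penalty of Sobolev descent [17], obtaining the Sobolev-regularized maximum mean discrepancy (SrMMD) flow. They proved exponential decay up to a residual of order $\lambda^\alpha$, where $\lambda$ is the regularization parameter. This rate assumes a source condition of order $\alpha$ at every point of the trajectory, and their finite-particle error is a power of $1/\log N$.

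We give a convergence theory whose hypotheses concern only the target, the kernel and the initial law. It has no regularization residual, and it covers the unregularized method as well.

**Contributions.** Section 3 places KSD descent and SrMMD flow in a one-parameter family. Section 4 proves the bound $O(1/t+1/N)$ for the whole family, for all $t$ and $N$, together with convergence in Wasserstein distance. It also shows that no single bandwidth works for all targets. Section 5 extends the bound to the Euler scheme and proves that, from almost every initial configuration, the limiting squared KSD is $o(1/N)$. On the torus, the limiting particles integrate every smooth function with error $o(1/N)$ in any dimension.

**Notations.** The state space $\mathcal X$ is $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. On the torus, $|x|$ is read as $0$ in all weights, and cutoffs at infinity are not needed. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathrm dx)$, and $H^m$ is the Sobolev space of order $m$. Measures are identified with their densities when these exist. The constants $c,C>0$ may change from line to line.

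## 2 Background & Related Work

### 2.1 Kernel Stein discrepancy

Let $\pi=e^{-V}$ have score $\mathfrak s=-\nabla V$. The Stein kernel of a base kernel $k$ is
$$k_\pi(x,y)=\sum_{l=1}^d\big(\partial_{x_l}+\mathfrak s_l(x)\big)\big(\partial_{y_l}+\mathfrak s_l(y)\big)k(x,y).$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $m_\mu=\int k_\pi(x,\cdot)\,\mathrm d\mu(x)$. Then $\mathrm{KSD}(\mu,\pi)=\|m_\mu\|_{\mathcal H}$. We make two assumptions throughout.

**Assumption 1 (Target).** $V$ is smooth, and each of its derivatives of order at least two is bounded. On $\mathbb R^d$, also $x\cdot\nabla V(x)\ge c|x|^2-C$.

Examples include Gaussian mixtures with a common covariance and logistic regression posteriors with a Gaussian prior.

**Assumption 2 (Kernel).** Fix an integer $r$ with $2r>d/2+4$. For a bandwidth $h>0$, let $g$ be the convolution kernel of $(1-h^2\Delta)^{-r}$, so that $g*g$ is a Matérn kernel. The base kernel is
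$$k(x,y)=e^{\varphi(x)}\,(g*g)(x-y)\,e^{\varphi(y)},$$
where $\varphi$ is smooth. On $\mathbb R^d$, $\varphi(x)=\theta\langle x\rangle$ outside a compact set, for some $\theta>0$.

On the torus one can take $\varphi=0$. On $\mathbb R^d$ the tilt may be arbitrarily weak and may vanish on any prescribed ball. Without a tilt, the Matérn KSD does not control weak convergence when $d\ge3$ [11, Theorem 6]. Exponential tilts were proposed by Huggins and Mackey [12] to repair this. They fall outside the growth conditions of [19], so we prove well-posedness of the particle system directly.

### 2.2 Convergence of kernel gradient flows

**MMD flows.** Arbel et al. [1] obtain convergence under a condition on the trajectory. For Riesz kernels on the torus, Chizat et al. [7] prove global convergence in the Coulomb case and local convergence for smoother kernels. The closest result to ours is due to Lin and Rigollet [14]. They prove a global $o(1/t)$ rate for the uniform target on a closed manifold, when the kernel commutes with the Laplacian. In that setting entropy is a second Lyapunov function. A related mechanism underlies [6], whose kernel requires the spectrum of the Langevin generator. Stein kernels do not in general commute with that generator, and this is the main obstacle we address.

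**Stein variational gradient descent (SVGD).** Banerjee, Balasubramanian and Ghosal [2] bound the *time average* of $\mathrm{KSD}^2$ by $O(1/t+1/N)$. We borrow their idea of differentiating the entropy of the joint law of the particles. Last-iterate rates have been proved locally for mean-field SVGD with Riesz kernels [8], and after adding Langevin noise [3].

**Quantization.** Xu, Korba and Slepčev [21] study the accuracy of optimal configurations and observe fast rates for descent methods numerically. Chen et al. [5] prove superconvergence of integration errors at stationary points of the MMD. Theorem 5.2 bounds the KSD of the stationary points that the noise-free dynamics reaches.

## 3 KSD Descent and SrMMD Flow

Let $S_\mu$ be the operator on $\mathcal H$ defined by $\langle f,S_\mu f'\rangle_{\mathcal H}=\int\nabla f\cdot\nabla f'\,\mathrm d\mu$.

**Definition 3.1.** For $\tau\ge0$, the particle flow is
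$$\dot x_i=-\nabla f_{\hat\mu_t}(x_i),\qquad f_\mu=(\mathrm{Id}+\tau S_\mu)^{-1}m_\mu,\qquad \hat\mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.\tag{1}$$

For $\tau=0$ this is KSD descent. SrMMD flow uses the witness $(S_\mu+\lambda\,\mathrm{Id})^{-1}m_\mu$. Its state at time $t$ is therefore that of (1) with $\tau=1/\lambda$ at time $t/\lambda$.

**Proposition 3.2 (Well-posedness).** From every initial configuration, (1) has a unique global solution, along which the KSD is nonincreasing.

The proof is at the start of Appendix A.

## 4 Global Convergence

Set $\Gamma(x)=\langle x\rangle e^{\varphi(x)}$.

**Theorem 4.1 (Global convergence in continuous time).** There is $h_0=h_0(d,V,\varphi,r)>0$ such that every $h\le h_0$ admits a constant $C$ with the following property. Let $\tau\ge0$ and $N\ge1$. Draw the initial particles independently from a law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)<\infty$ and $M_0=\int\Gamma^2\mathrm d\mu_0<\infty$. Then, for all $t>0$,
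$$\mathbb E\,\mathrm{KSD}^2(\hat\mu_t,\pi)\le C\left(\frac{\mathrm{KL}(\mu_0\|\pi)+(1+\tau)M_0}{t}+\frac1N+\frac{\tau^2}{N^2}\right).\tag{2}$$
Moreover, $W_1(\hat\mu_t,\pi)\le C\big(\mathrm{KSD}(\hat\mu_t,\pi)^{1/(2r)}+\mathrm{KSD}(\hat\mu_t,\pi)\big)$.

The proof is in Appendices A.1 and A.2. Neither $h_0$ nor $C$ depends on $\mu_0$, $N$, $t$ or $\tau$. In particular, the bandwidth stays fixed as the error tends to zero. The initial law may be supported in a small ball far from every mode.

In the time scale of [19], the bound for SrMMD flow reads
$$\mathbb E\,\mathrm{KSD}^2\le C\left(\frac{\lambda\,\mathrm{KL}(\mu_0\|\pi)+(1+\lambda)M_0}{t}+\frac1N+\frac1{\lambda^2N^2}\right)\qquad\text{for every }\lambda>0 .$$

| Method | Squared discrepancy | Main restriction |
|---|---|---|
| MMD flow, beyond Coulomb [7] | polynomial in $1/t$ | start near the target |
| MMD flow [14] | $o(1/t)$ | uniform target |
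| SVGD [2] | $1/t+1/N$ | time average |
| SrMMD [19] | $e^{-2t}+\lambda^\alpha$; logarithmic in $N$ | source condition on the trajectory |
| KSD descent and SrMMD (Theorem 4.1) | $1/t+1/N$, last iterate | $h\le h_0$ |

**Corollary 4.2 (Population flow).** On the torus, under the hypotheses of Theorem 4.1, the solution of $\partial_t\mu_t=\operatorname{div}(\mu_t\nabla f_{\mu_t})$ satisfies $\mathrm{KSD}^2(\mu_t,\pi)=O(1/t)$ and $W_1(\mu_t,\pi)\to0$.

The threshold $h_0$ must depend on the target. The next result, proved in Appendix A.3, gives a failure of the kind observed in [13] that persists for all $N$ and under regularization.

**Proposition 4.3 (No universal bandwidth).** For every kernel in Assumption 2 there is a target satisfying Assumption 1 with the following property. For each $\tau\ge0$ there is a ball such that, if all particles start in it, then $\mathrm{KSD}^2(\hat\mu_t,\pi)\ge k_\pi(0,0)>0$ for all $N$ and $t$.

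**Remark 4.4 (Idea of the proof).** For $\tau=0$, the derivative of the entropy along the KSD flow equals the derivative of $\frac12\mathrm{KSD}^2$ along the Langevin flow. This is the flow interchange principle [16]. Commutator estimates, in the spirit of [18], bound this derivative by $-c\mathcal D+C\,\mathrm{KSD}^2$, where $\mathcal D$ is a squared norm one derivative stronger than the KSD.

The central step absorbs the positive term into $\mathcal D$ and the dissipation of the KSD. If this failed for arbitrarily small $h$, we would obtain a nonnegative $H^2_{\rm loc}$ steady state of a thin-film-type equation other than $\pi$, or a nontrivial linearized steady state at $\pi$. We exclude both, allowing the density to vanish.

For $\tau>0$, the witness satisfies $f=m+\tau\,\mathrm dm/\mathrm dt$. The leading additional term is then an exact time derivative.

## 5 Discrete Time and Accuracy of the Particles

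The implemented algorithm is the Euler scheme
$$x_i^{(n+1)}=x_i^{(n)}-\gamma\nabla f_{\hat\mu_n}(x_i^{(n)}).\tag{3}$$

**Theorem 5.1 (Global convergence in discrete time).** Fix $h\le h_0$, $\tau\ge0$, and a compactly supported $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)<\infty$. There are $c,C>0$, independent of $N$, $n$ and $\gamma$, such that the following holds. If $\gamma\le c$ on $\mathbb T^d$, or $\gamma\le cN^{-8}$ on $\mathbb R^d$, then (3), started from independent draws of $\mu_0$, satisfies
$$\mathbb E\,\mathrm{KSD}^2(\hat\mu_n,\pi)\le C\Big(\frac1{\gamma n}+\frac1N\Big).$$

On the torus, squared error $\delta$ is thus reached with $O(1/\delta)$ particles and $O(1/\delta)$ iterations. The analysis of [19] gives this iteration count, up to a logarithm, under its strongest source condition.

Independent draws from $\pi$ have $\mathbb E\,\mathrm{KSD}^2=N^{-1}\int k_\pi(x,x)\,\mathrm d\pi$. The flow eventually does better.

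**Theorem 5.2 (Faster than Monte Carlo).** Fix $h\le h_0$ and $\tau\ge0$. There is a deterministic sequence $\delta_N\to0$ such that, for Lebesgue-almost every initial configuration, (1) satisfies
$$\lim_{t\to\infty}\mathrm{KSD}^2(\hat\mu_t,\pi)\le\delta_N/N .$$
On the torus one can take $\delta_N=CN^{-\vartheta}$ for some $\vartheta>0$, and every smooth $\chi$ satisfies
$$\limsup_{t\to\infty}\Big|\int\chi\,\mathrm d(\hat\mu_t-\pi)\Big|\le C_\chi N^{-1-\vartheta}.$$

The proofs are in Appendices A.4 and A.5.

## 6 Discussion

Below a bandwidth threshold, KSD descent converges globally to multimodal targets, with or without a gradient penalty. The main limitation is that $h_0$ and $C$ come from compactness arguments and are not explicit. We do not claim that they are free of the dimension or of isoperimetric constants. Since the KSD is nearly blind to the weights of well-separated modes [20], the Wasserstein bound must deteriorate for such targets. Our proof does not cover Gaussian or inverse multiquadric base kernels, and we have not optimized the step size on $\mathbb R^d$.

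---

# Supplementary Material

## Appendix A: Proof of Main Results

**Additional notations.** Put
$$\Lambda=(1-h^2\Delta)^r,\quad G=\Lambda^{-1},\quad U=V-\varphi,\quad p=e^{-U},$$
$$D=\nabla+\nabla V,\qquad D_U=\nabla+\nabla U=e^\varphi De^{-\varphi}.$$
The kernel $g$ of $G$ is positive, continuous and in $H^4$. On $\mathbb R^d$, $g$ and its derivatives are $O(e^{-|x|/(2h)})$ at infinity, and $p$ and $e^{-\varphi}$ are Schwartz functions. Define
$$\Psi\nu=G(e^\varphi D\nu),\qquad \psi(x)=\Psi\delta_x=e^{\varphi(x)}\big(\nabla g(\cdot-x)+\nabla U(x)\,g(\cdot-x)\big).$$
Then $\Psi\pi=0$, $k_\pi(x,y)=\langle\psi(x),\psi(y)\rangle$, and $\psi\in C^2(\mathcal X;H^1)$. With $\omega=\sum_{|\alpha|\le3}|\partial^\alpha g|$, we have for $|\alpha|\le2$
$$|\partial_x^\alpha\psi(x)(y)|\le C\Gamma(x)\,\omega(y-x),\qquad\|\partial^\alpha_x\psi(x)\|_{H^1}\le C_h\Gamma(x).\tag{A.1}$$
For $F\in L^2(\mathcal X;\mathbb R^d)$, let $f_F(x)=\langle F,\psi(x)\rangle$, so that $\int f_F\,\mathrm d\nu=\langle F,\Psi\nu\rangle$. The map $F\mapsto f_F$ identifies the closed span of the $\psi(x)$ with $\mathcal H$.

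Let $X=(x_1,\dots,x_N)$ have empirical measure $\mu$. Write $\psi_l,\psi_{kl}$ for the derivatives of $\psi$ in $x$, and set
$$j=\Psi\mu,\qquad E=\|j\|^2=\mathrm{KSD}^2(\mu,\pi),\qquad S=\sum_l\int\psi_l\otimes\psi_l\,\mathrm d\mu,\qquad F=(\mathrm{Id}+\tau S)^{-1}j .$$
The witness is $f=f_F$, and the velocities are $v_i=-\nabla f(x_i)$. A dot denotes differentiation along $v$. Then $\dot j=-SF$, and hence
$$F=j+\tau\dot j,\qquad\|F\|\le\sqrt E,\qquad \dot E=-2I,\qquad I:=\frac1N\sum_i|v_i|^2+\tau\|\dot j\|^2 .\tag{A.2}$$
The field $v$ is $C^1$, and $\int\sum_i|v_i|^2\mathrm dt\le NE(0)/2$ excludes blow-up in finite time. This proves Proposition 3.2.

Finally, let $\sigma=G(e^\varphi\mu)$ and $z=\sigma-Gp$. For $0<\varepsilon\le1$, define
$$q_\varepsilon=\frac{\langle x\rangle}{(1+\varepsilon|x|^2)^{1/2}},\qquad\mathcal D_\varepsilon=\|\nabla j\|^2+\int q_\varepsilon|j|^2 .$$
We have $1\le q_\varepsilon\le\varepsilon^{-1/2}$, so $E\le\mathcal D_\varepsilon$. Also, $q_\varepsilon\ge R/3$ when $|x|\ge R/2$ and $\varepsilon\le R^{-2}$. Rellich's theorem therefore gives the following compactness property.

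**(C)** If $\varepsilon_n\to0$ and $\mathcal D_{\varepsilon_n}\le CE_n$ along a sequence of configurations with $E_n>0$, then a subsequence of $j_n/\sqrt{E_n}$ converges weakly in $H^1$ and strongly in $L^2$ to a unit vector.

### A.1 The entropy inequality

Let $h_1$ be as in Lemma B.2. On $\mathbb R^d$, decrease it so that $h_1\le1/(6\theta)$. Set
$$\mathcal P=\frac1N\sum_i\big(\nabla V(x_i)\cdot v_i-\operatorname{div}_{x_i}v_i\big),\qquad\beta_N=\frac1N+\frac{\tau^2}{N^2}.$$

**Proposition A.1.** There is $h_0\in(0,h_1]$ such that every $h\le h_0$ admits $\varepsilon_0,c,C>0$ with the following property. Write $\mathcal D=\mathcal D_\varepsilon$ for $\varepsilon=\varepsilon_0\min(1,\sqrt E)$. Then, for all $N$, $X$ and $\tau$,
$$\mathcal P+\tau\langle\nabla j,\nabla\dot j\rangle+c\,\mathcal D\le C(1+\tau)(1+E^{-1/2})I+C\beta_N.\tag{A.3}$$

*Proof.* Let $L=\Delta-\nabla V\cdot\nabla$. Differentiating $v_{i,l}=-\langle F,\psi_l(x_i)\rangle$ gives
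$$\mathcal P=\int Lf\,\mathrm d\mu+\Theta,\qquad\Theta=\frac1N\sum_{i,l}\langle\psi_l(x_i),\partial_{x_{i,l}}F\rangle .$$
The constants in Steps 1 and 2 do not depend on $h\le h_1$.

**Step 1: Bounding the Langevin term.** We show that, for $\varepsilon\le\min(1,\sqrt E)$,
$$\int Lf\,\mathrm d\mu+\tau\langle\nabla j,\nabla\dot j\rangle\le-c_0\mathcal D_\varepsilon+C_0E+C_0(1+\tau/\varepsilon)I.\tag{A.4}$$
Split $\nabla V=b+a$, where $b=(1+\varepsilon|x|^2)^{-1/2}\nabla V$. The derivatives of $b$ of positive order are bounded uniformly in $\varepsilon$. Assumptions 1 and 2 give
$$|b|\le Cq_\varepsilon,\qquad b\cdot\nabla\varphi\ge cq_\varepsilon-C .$$
The field $a$ and its first two derivatives are $O(\varepsilon\langle x\rangle^3)$. Put $\nu=\mu-\pi$. Since $\int Lf\,\mathrm d\pi=0$,
$$\int Lf\,\mathrm d\mu=\big\langle F,\Psi(\Delta\nu+\operatorname{div}(b\nu))\big\rangle-\int a\cdot\nabla f\,\mathrm d\mu+\int a\cdot\nabla f\,\mathrm d\pi .$$
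By Lemma B.2(ii), $\int|a|^2\mathrm d\mu\le C\varepsilon^2(1+\sqrt E)\le CE$. The second term is thus at most $I+CE$. The third is at most $\|F\|\,\|e^\varphi D\operatorname{div}(a\pi)\|\le C\varepsilon\sqrt E\le CE$.

By Lemma B.3(ii), the first term equals $\langle j+\tau\dot j,\Delta j+w\rangle$, where
$$w=(b-2\nabla\varphi)\cdot\nabla j-(b\cdot\nabla\varphi)j+O_{L^2}(\sqrt E).$$
The field $b-2\nabla\varphi$ has bounded divergence, so integration by parts gives $\langle j,\Delta j+w\rangle\le-c\mathcal D_\varepsilon+CE$. Moreover, $\|w\|^2\le C\mathcal D_\varepsilon/\varepsilon$. Young's inequality yields
$$\tau\langle\dot j,\Delta j+w\rangle\le-\tau\langle\nabla j,\nabla\dot j\rangle+\tfrac c2\mathcal D_\varepsilon+C\tau^2\|\dot j\|^2/\varepsilon .$$
Since $\tau\|\dot j\|^2\le I$, this proves (A.4).

**Step 2: Absorbing the energy.** We show that for every $\delta>0$ there is an integer $n$ such that, for all $h,\varepsilon\le1/n$ and all $N,X,\tau$,
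$$E\le\delta\,\mathcal D_\varepsilon+n(1+\tau)I.\tag{A.5}$$
Suppose not. Then there is a sequence with $h_n,\varepsilon_n\to0$, $\mathcal D_{\varepsilon_n}\le E_n/\delta$ and $(1+\tau_n)I_n=o(E_n)$. Let $s_n=\sqrt{E_n}$.

*Extracting a limit.* By (C) and Lemma B.2(i), along a subsequence $j_n/s_n\to\bar j$ and $z_n/s_n\to\bar z$, weakly in $H^1$ and strongly in $L^2$. Passing to the limit in (B.1) gives
$$\|\bar j\|=1,\qquad D_U\bar z=\bar j,\qquad\langle\bar z,e^{-\varphi}\rangle=0.\tag{A.6}$$
The sequence $s_n$ is bounded. Otherwise $\bar z$ would be a limit of the nonnegative functions $\sigma_n/s_n$. The last identity in (A.6) would then force $\bar z=0$, contradicting the first two.

We may thus assume $s_n\to s\in[0,\infty)$. Then $\sigma_n\rightharpoonup\bar\sigma=p+s\bar z\ge0$ in $H^1$. The function $\rho=e^{-\varphi}\bar\sigma$ satisfies $e^\varphi D\rho=s\bar j$, so $\rho\in H^2_{\rm loc}$.

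*The limit is stationary.* Fix a vector field $b\in C_c^\infty$ and let $y_n=\Psi_n\operatorname{div}(b\mu_n)$. By Lemma B.3(i) and (iii), $y_n$ is bounded in $L^2$ and converges weakly to $e^\varphi D\operatorname{div}(b\rho)$. By (A.2),
$$|\langle F_n,y_n\rangle|=\Big|\int b\cdot\nabla f_n\,\mathrm d\mu_n\Big|\le\|b\|_\infty\sqrt{I_n},\qquad\|F_n-j_n\|\le\sqrt{\tau_nI_n}.$$
Hence $\langle j_n,y_n\rangle=o(s_n)$. Dividing by $s_n$ and passing to the limit, we obtain
$$\int u\operatorname{div}(b\rho)=0\quad\text{for all }b\in C_c^\infty,\qquad u:=-\pi^{-1}\operatorname{div}(\pi e^\varphi\bar j)\in L^2_{\rm loc}.\tag{A.7}$$

*The function $u$ is constant.* If $s=0$, then $\rho=\pi$ is smooth and positive, and the claim follows from (A.7). Suppose $s>0$. Let $\zeta\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on $\{|x|\le R\}$, with $|\nabla\zeta|\le C/R$. On the torus take $\zeta=1$. Lemma B.4 applies to
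$$Y=\zeta^2\pi e^\varphi\bar j=s^{-1}\zeta^2\pi e^{2\varphi}D\rho .$$
It gives $\int\zeta^2u^2\pi=2\int\zeta u\,\pi e^\varphi\,\nabla\zeta\cdot\bar j$. By Cauchy–Schwarz,
$$\int\zeta^2u^2\pi\le4\int|\nabla\zeta|^2\pi e^{2\varphi}|\bar j|^2\le C/R^2 .$$
Letting $R\to\infty$ shows that $u=0$.

*Contradiction.* Since $u$ is constant, (A.6) gives
$$1=\lim_{R\to\infty}\langle\bar j,D_U(\zeta\bar z)\rangle=\lim_{R\to\infty}\int u\,e^{-\varphi}\zeta\bar z=u\,\langle\bar z,e^{-\varphi}\rangle=0 .$$
This proves (A.5).

**Step 3: Bounding the self-interaction.** Fix $h\le h_1$. Constants may now depend on $h$. We show that, for every $\delta>0$ and all $\varepsilon$ below a threshold depending on $h$ and $\delta$,
$$\Theta\le\delta\,\mathcal D_\varepsilon+C_\delta(\tau I+\beta_N).\tag{A.8}$$
Let $T=(\mathrm{Id}+\tau S)^{-1}$. Differentiating $F=Tj$ gives
$$\Theta=\frac1N\sum_l\int\Big\langle T\psi_l,\ \psi_l-\tau\sum_k\big(\psi_{kl}\,\partial_kf+\psi_k\,\partial_{kl}f\big)\Big\rangle\,\mathrm d\mu .$$
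At any particle, $S\succeq N^{-1}\psi_l\otimes\psi_l$. The number $\kappa=\langle\psi_l,T\psi_l\rangle$ therefore satisfies
$$\kappa=\langle T\psi_l,(\mathrm{Id}+\tau S)T\psi_l\rangle\ge\|T\psi_l\|^2+\tau\kappa^2/N .$$
Thus $\tau\kappa/N\le1$ and $\tau\|T\psi_l\|^2\le N$. By Cauchy–Schwarz for $T$ and (A.1), also $\frac\tau N|\langle T\psi_l,\psi_k\rangle|\le C\min(1,\tau\Gamma^2/N)$. The term containing $\partial_kf$ is at most $C\int\sqrt{\tau/N}\,\Gamma|\nabla f|\,\mathrm d\mu$. It follows that
$$\Theta\le C(\Theta_1+\Theta_2+\tau I),\qquad\Theta_1=\frac1N\int\Gamma^2\mathrm d\mu,\qquad\Theta_2=\int\min\Big(1,\frac{\tau\Gamma^2}N\Big)|\nabla^2f|\,\mathrm d\mu .$$
By (A.1), any fixed bounded region contributes at most $C(1+\tau\sqrt E)/N$ to $\Theta_1+\Theta_2$. On the torus there is no other contribution.

On $\mathbb R^d$, partition space into unit cubes $Q$. On each cube, $\Gamma$ is comparable to $\Gamma_Q=\sup_Q\Gamma$. Since $g$ is bounded below on $[-1,1]^d$,
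$$n_Q:=\int_Q\Gamma\,\mathrm d\mu\le C\int_Q\langle x\rangle\sigma\le p_Q+z_Q,\tag{A.9}$$
where $p_Q=C\int_Q\langle x\rangle Gp$ and $z_Q=C\|\langle x\rangle z\|_{L^2(Q)}$. As $h\le1/(6\theta)$, we have $Gp\le Ce^{-3\theta|x|}$, so $\sum_Q\Gamma_Q^2p_Q<\infty$.

The contribution of $Q$ to $\Theta_1$ is at most $\Gamma_Qn_Q/N$. If $n_Q\le2p_Q$, this is at most $2\Gamma_Qp_Q/N$. Otherwise $n_Q\le2z_Q$ and $Q$ contains a particle. Then $\Gamma_Q/N\le Cn_Q$, and the contribution is at most $Cz_Q^2$.

For $\Theta_2$, let $F_Q=\sup_{x\in Q}\int\omega(y-x)|F(y)|\,\mathrm dy$, so that $|\nabla^2f|\le C\Gamma F_Q$ on $Q$. Since $\sum_Q\|\omega\|_{L^2(Q)}<\infty$, Young's inequality for sequences gives $\sum_QF_Q^2\le CE$. By (A.9), the contribution of $Q$ is at most
$$C\tau\Gamma_Q^2p_Q\sqrt E/N+Cz_QF_Q .$$

Sum over the cubes contained in $\{|x|>R\}$, apply Lemma B.2(iii), and add the remaining bounded region. For $\varepsilon\le R^{-2}$, this yields
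$$\Theta_1+\Theta_2\le CR^{-1/2}\mathcal D_\varepsilon+C_R(1+\tau\sqrt E)/N .$$
Choosing $R$ large and applying Young's inequality to $\tau\sqrt E/N$ proves (A.8).

**Step 4: Choosing the constants.** Apply (A.5) with $\delta=c_0/(3C_0)$, and set $h_0=\min(h_1,1/n)$. For $h\le h_0$, apply (A.8) with $\delta=c_0/3$. Take $\varepsilon_0\le1/n$ below the threshold in (A.8). Combining these two bounds with (A.4) gives (A.3). ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $P_t$ be the density of the configuration $X_t$, and set
$$\ell_t=\frac1N\log\frac{P_t(X_t)}{\pi^{\otimes N}(X_t)} .$$
The flow map is a $C^1$ diffeomorphism onto its image, so Liouville's formula gives $\dot\ell_t=\mathcal P(X_t)$. By (A.2), $(1+E^{-1/2})I=-\frac{\mathrm d}{\mathrm dt}(E/2+\sqrt E)$. Integrating (A.3) along a trajectory, we get
$$\ell_t+c\int_0^t\mathcal D\le\ell_0+\frac\tau2\|\nabla j_0\|^2+C(1+\tau)(E_0+\sqrt{E_0})+Ct\beta_N.\tag{A.10}$$
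We have $\mathbb E\ell_0=\mathrm{KL}(\mu_0\|\pi)$. Also $\mathbb Ee^{-N\ell_t}\le1$, so $\mathbb E\ell_t\ge0$. By (A.1) and $\inf\Gamma>0$, the expectations of $\|\nabla j_0\|^2$, $E_0$ and $\sqrt{E_0}$ are at most $CM_0$. Since $E$ is nonincreasing, $tE_t\le\int_0^t\mathcal D$. Taking expectations in (A.10) proves (2).

For the Wasserstein bound, let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Its mollification $\chi_a$ at scale $a\le1$ satisfies $\|\chi-\chi_a\|_\infty\le a$ and $\|e^{-\varphi}\chi_a\|_{H^{2r}}\le Ca^{1-2r}$. Lemma B.2(ii) gives $W_1\le2a+Ca^{1-2r}\sqrt E$. Take $a=\min(1,E^{1/(4r)})$.

On the torus, $j$ and $S$ are bounded and Lipschitz in $\mu$ for $W_1$. Hence $\nabla f_\mu(x)$ is jointly Lipschitz in $(x,\mu)$. For such fields the population flow exists uniquely, and Dobrushin's estimate [9] gives $W_1(\hat\mu_t,\mu_t)\le e^{C_\tau t}W_1(\hat\mu_0,\mu_0)$. Letting $N\to\infty$ at fixed $t$ in the two bounds of the theorem proves the corollary. ∎

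### A.3 Proof of Proposition 4.3

In this proof, $|x|$ is the Euclidean norm in local coordinates. Write
$$u_0(x):=k_\pi(x,0)=\mathfrak s(x)\cdot\xi(x)+\eta(x),\qquad\xi(x)=\mathfrak s(0)k(x,0)+\nabla_2k(x,0).$$
Both $\xi$ and $\eta$ depend on the target only through $\mathfrak s(0)$. Choose $\mathfrak s(0)$ so that $\xi(0)$ is the first basis vector $e_1$. Near the origin, take
$$-V(x)=\text{const}+\mathfrak s(0)\cdot x+\tfrac12x\cdot Bx+A\,(e_1\cdot x)|x|^2 .$$
Then $\nabla u_0(0)$ is $Be_1$ plus a fixed vector. Choose a symmetric $B$ that makes it vanish. The Hessian $\nabla^2u_0(0)$ is $A(2\,\mathrm{Id}+4e_1e_1^\top)$ plus a fixed matrix, so it is positive definite for large $A$. Extend $V$ so that Assumption 1 holds. On a small ball $\{|x|\le\varrho\}$,
$$u_0(x)-u_0(0)\ge c|x|^2,\qquad x\cdot\nabla u_0(x)\ge c|x|^2 .$$
Expanding $\|j\|^2$ around $\psi(0)$ gives
$$E-k_\pi(0,0)=2\int(u_0-u_0(0))\,\mathrm d\mu+\|j-\psi(0)\|^2.\tag{A.11}$$
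Start all particles in $\{|x|\le a\}$ with $a<\varrho$. Then (A.11) is at most $Ca^2$ initially, and hence at all times. As long as all particles lie in $\{|x|\le\varrho\}$, it follows that $\int|x|^2\mathrm d\mu\le Ca^2$ and
$$\|j-\psi(0)\|+\|S-S_0\|_{\rm op}\le Ca,$$
where $S_0$ is the operator $S$ for $\delta_0$. Since $\nabla u_0(0)=0$, we have $S_0\psi(0)=0$. Therefore
$$\|F-\psi(0)\|\le\|j-\psi(0)-\tau(S-S_0)\psi(0)\|\le C(1+\tau)a .$$
For $a$ small, independently of $N$, this implies $x\cdot\nabla f>0$ on $\{|x|=\varrho\}$. No particle can reach that sphere, so (A.11) remains nonnegative. ∎

### A.4 Proof of Theorem 5.1

Constants may depend on $\tau$ and $\mu_0$. Compact support gives a deterministic bound $E_0\le M$. On $\mathbb R^d$, (A.9) shows that $\Gamma(x_i)\le CN$ whenever $E\le M$. All such configurations thus lie in $B^N$ for a ball $B$, with $\Gamma\le\bar\Gamma:=CN$ on the unit neighbourhood $B'$ of $B$. On the torus, take $B=B'=\mathbb T^d$ and $\bar\Gamma=C$. We may assume $\bar\Gamma\ge1$.

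On $(B')^N$, (A.1) gives $\|j\|_{H^1}\le C\bar\Gamma$ and $|v_i|\le C\bar\Gamma^2$. The Jacobian $\nabla v$ is the sum of a block-diagonal matrix with blocks $O(\bar\Gamma\sqrt E)$ and a matrix with entries $O(\bar\Gamma^4/N)$. Hence
$$\|\nabla v\|_{\rm op}\le C\bar\Gamma^4,\qquad N^{-1}\|\nabla v\|_{\rm HS}^2\le C\bar\Gamma^8(E+1/N).$$
Let $\gamma\le c\bar\Gamma^{-8}$ with $c$ small. The map $X\mapsto X+\gamma v(X)$ is then an injective local diffeomorphism on $B^N$, and each step stays in $(B')^N$.

Along the segment $X+tv(X)$, the first and second derivatives of $j$ have $H^1$ norms at most $C\bar\Gamma\sqrt{I(X)}$ and $C\bar\Gamma I(X)$. The second derivatives of $E$ and $\|\nabla j\|^2$ are thus $O(\bar\Gamma^2I(X))$. In particular $E_{n+1}\le E_n-\gamma I_n$, so the iterates remain in $\{E\le M\}$. By concavity of $\Phi(E)=E+2\sqrt E$,
$$\gamma(1+E_n^{-1/2})I_n\le\Phi(E_n)-\Phi(E_{n+1}).$$
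Define $\ell_n$ as in A.2. The change of variables formula gives
$$\ell_{n+1}-\ell_n=\frac1N\Big(\sum_i\big[V(x_i+\gamma v_i)-V(x_i)\big]-\log\det(\mathrm{Id}+\gamma\nabla v)\Big).$$
By Taylor's formula, the increment of $\mathcal L_n=\ell_n+\frac\tau2\|\nabla j_n\|^2$ equals
$$\gamma\big(\mathcal P+\tau\langle\nabla j,\nabla\dot j\rangle\big)+O\big(\gamma^2\bar\Gamma^8(E_n+I_n+1/N)\big).$$
For $\gamma\bar\Gamma^8$ small enough, (A.3) now yields
$$\mathcal L_{n+1}-\mathcal L_n+c\gamma E_n\le C\big(\Phi(E_n)-\Phi(E_{n+1})\big)+C\gamma/N .$$
Sum over $n$, take expectations and use monotonicity of $E_n$, as in A.2. ∎

### A.5 Proof of Theorem 5.2

Constants may depend on $\tau$. Call a configuration *stationary* if $I=0$. Then $F=j$ and $\nabla f$ vanishes at the particles, so $\langle j,\Psi\operatorname{div}(b\mu)\rangle=0$ for all $b\in C_c^\infty$. Lemma B.3(ii) and integration by parts give
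$$|\langle j,\Psi\operatorname{div}(b\pi)\rangle|\le C_bE.\tag{A.12}$$

**Step 1: A stationary limit point with $\mathcal D\le C/N$.** Take $\mu_0=\pi$, so that almost sure statements hold for Lebesgue-almost every initial configuration. Markov's inequality gives $\mathbb P(\ell_n\le-\sqrt n)\le e^{-N\sqrt n}$ at integer times $n$. By Borel–Cantelli and (A.10), almost surely
$$\limsup_{n\to\infty}\frac1n\int_0^n\mathcal D\le C_1/N .$$
The set of times with $\mathcal D\le2C_1/N$ therefore has infinite measure. Since $\int_0^\infty I<\infty$, it contains a sequence $t_n\to\infty$ with $I(t_n)\to0$. The trajectory is bounded, by Lemma B.2(ii) with $\chi=|x|^2$. We obtain a stationary limit point with $\mathcal D\le2C_1/N$ and energy $\lim_tE_t$.

**Step 2: $E=o(\mathcal D)$ as $\mathcal D\to0$, uniformly over stationary configurations of any size.** Otherwise there is a stationary sequence with $\mathcal D_n\to0$ and $\mathcal D_n\le CE_n$. Its parameters $\varepsilon_n$ tend to zero. By (C), we may assume that $j_n/\sqrt{E_n}$ converges in $L^2$ to a unit vector $\bar j$.

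Dividing (A.12) by $\sqrt{E_n}$ and passing to the limit gives $\int b\cdot\nabla f_{\bar j}\,\mathrm d\pi=0$ for all $b\in C_c^\infty$. Thus $f_{\bar j}$ is constant. Then $\langle\bar j,j_n\rangle=\int f_{\bar j}\,\mathrm d(\mu_n-\pi)=0$ for every $n$, which contradicts the convergence to $\bar j$. Steps 1 and 2 prove the first claim.

**Step 3: The torus.** Let $A=GD_U\Lambda=D_U+K_{\nabla U}$, so that $j=Az$. By Lemma B.1, $A^*A$ is $-\Delta$ plus an operator that maps $H^{m+1}$ boundedly into $H^m$ for each $m$. Its kernel is spanned by $Gp$.

Let $\chi$ be smooth with $\int\chi\,\mathrm d\pi=0$. Then $\Lambda(e^{-\varphi}\chi)$ is orthogonal to $Gp$. The Fredholm alternative and elliptic regularity give a smooth $y$ with $A^*Ay=\Lambda(e^{-\varphi}\chi)$. After adding a multiple of $Gp$ to $y$, the function $\nu=e^{-\varphi}\Lambda y$ has integral zero. Thus $\nu=\operatorname{div}(b\pi)$ for $b=\pi^{-1}\nabla\Delta^{-1}\nu$, and $\Psi\nu=Ay$.

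At a stationary configuration, (A.12) gives
$$\Big|\int\chi\,\mathrm d(\mu-\pi)\Big|=|\langle z,A^*Ay\rangle|=|\langle j,\Psi\nu\rangle|\le C_\chi E.\tag{A.13}$$
Each step loses finitely many derivatives, so $C_\chi$ is bounded by a multiple of a fixed Sobolev norm of $\chi$. By duality, $\|z\|_{H^{-m}}\le CE\le C\mathcal D$ for some $m\ge0$. The identity $j=Az$ and Lemma B.2(i) give $\|z\|_{H^2}\le C\mathcal D^{1/2}$. Interpolating with $\vartheta=1/(m+2)$,
$$E\le C\|z\|_{H^1}^2\le C\|z\|_{H^{-m}}^{2\vartheta}\|z\|_{H^2}^{2(1-\vartheta)}\le C\mathcal D^{1+\vartheta}.$$
By Step 1, $\lim_tE_t\le CN^{-1-\vartheta}$. The limit set of the trajectory is invariant and $E$ is constant on it, so all its points are stationary. Applying (A.13) to them proves the last claim. ∎

## Appendix B: Auxiliary Results

All constants in this appendix are independent of $h\le1$.

**Lemma B.1 (Commutators).** Let $a$ be smooth, with bounded derivatives of every positive order. Then $G(aZ)=(a+K_a)GZ$ for tempered distributions $Z$. The operator $K_a$ has norm $O(h)$ on each $H^m$, $m\in\mathbb Z$, and on $L^2(\langle x\rangle^2\mathrm dx)$. The operators $K_a\partial_l$ have norm $O(1)$ on $L^2$. Each bound involves finitely many derivatives of $a$, all of positive order.

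*Proof.* By Leibniz's rule, $K_ay=G\big(a\Lambda y-\Lambda(ay)\big)$ is a finite linear combination of terms
$$h^{|\beta|}\,G(h\partial)^\alpha\big((\partial^\beta a)y\big),\qquad|\alpha|\le2r-1,\quad\beta\ne0 .$$
For $|\alpha|\le2r$, the symbol of $G(h\partial)^\alpha$ and its gradient are bounded uniformly in $h$. This multiplier is therefore bounded on $H^m$ and on $L^2(\langle x\rangle^2\mathrm dx)$. For $K_a\partial_l$, write $(\partial^\beta a)\partial_ly=\partial_l((\partial^\beta a)y)-(\partial_l\partial^\beta a)y$, and combine the outer derivative with one factor $h$. ∎

**Lemma B.2 (Coercivity).** There is $h_1\in(0,1]$ such that, for $h\le h_1$ and every empirical measure $\mu$:

(i) $\|\nabla z\|+\|\langle x\rangle z\|\le C\sqrt E$. In particular, $E>0$.

(ii) $|\int\chi\,\mathrm d(\mu-\pi)|\le C\|e^{-\varphi}\chi\|_{H^{2r}}\sqrt E$.

(iii) On $\mathbb R^d$, $\|\langle x\rangle z\|^2_{L^2(|x|>R)}\le C\mathcal D_\varepsilon/R$ for $R\ge2$ and $\varepsilon\le R^{-2}$.

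*Proof.* Since $z=G(e^\varphi(\mu-\pi))$, and $\mu-\pi$ has mass zero,
$$j=(D_U+K_{\nabla U})z,\qquad\langle z,\Lambda e^{-\varphi}\rangle=0.\tag{B.1}$$
Let $\Sigma$ be the space with norm $\|y\|_\Sigma=\|\nabla y\|+\|\langle x\rangle y\|$. It contains $z$ and embeds compactly in $L^2$. We have
$$\|D_Uy\|^2=\|\nabla y\|^2+\int(|\nabla U|^2-\Delta U)y^2,\qquad|\nabla U|\ge c|x|-C .$$
Hence
$$\|y\|_\Sigma\le C(\|D_Uy\|+\|y\|).\tag{B.2}$$
The kernel of $D_U$ is spanned by $p$, and $\langle p,e^{-\varphi}\rangle=1$. By compactness, (B.2) improves to $\|y\|_\Sigma\le C(\|D_Uy\|+|\langle y,e^{-\varphi}\rangle|)$.

Apply this to $z$. Lemma B.1, (B.1) and $\|\Lambda e^{-\varphi}-e^{-\varphi}\|\le Ch^2$ give $\|z\|_\Sigma\le C\sqrt E+Ch\|z\|$. This proves the bound in (i) for small $h$. Since $\mu\ne\pi$, we have $z\ne0$ and so $E>0$. Part (ii) follows from $\int\chi\,\mathrm d(\mu-\pi)=\langle z,\Lambda(e^{-\varphi}\chi)\rangle$.

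For (iii), let $\zeta$ be a cutoff that vanishes on $\{|x|\le R/2\}$ and equals $1$ on $\{|x|\ge R\}$, with $|\nabla\zeta|\le C/R$. Apply (B.2) to $\zeta z$, noting that
$$D_U(\zeta z)=\zeta j-\zeta K_{\nabla U}z+z\nabla\zeta .$$
We have $\|\zeta j\|^2\le3\mathcal D_\varepsilon/R$. By (i) and the weighted bound of Lemma B.1, the other two terms and $\zeta z$ have norm at most $C\sqrt E/R$. ∎

**Lemma B.3 (Transport and diffusion).** Let $h\le h_1$, and let $b$ be a smooth vector field with bounded derivatives of every positive order.

(i) For a distribution $\nu$, put $y=e^\varphi\nu$ and $Z=e^\varphi D\nu$. Then $e^\varphi D\operatorname{div}(b\nu)=P_b(Z,y)$, where
$$P_b(Z,y)=b\cdot\nabla Z-(b\cdot\nabla\varphi)Z+(\operatorname{div}b)Z+\sum_k(\partial_k-\partial_k\varphi)(y\nabla b_k)-y\,(\nabla^2V)b .$$

(ii) For $\nu=\mu-\pi$,
$$\Psi\operatorname{div}(b\nu)=b\cdot\nabla j-(b\cdot\nabla\varphi)j+O_{L^2}(\sqrt E),\qquad\Psi\Delta\nu=\Delta j-2\nabla\varphi\cdot\nabla j+O_{L^2}(\sqrt E).$$
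The first implied constant is at most $C(|b(0)|+\|\nabla b\|_{C^{m_0}})$ for a fixed $m_0$.

(iii) If $b\in C_c^\infty$, then $\|\Psi\operatorname{div}(b\mu)-P_b(j,\sigma)\|\le C_bh\,(\|j\|_{H^1}+\|\sigma\|_{H^1})$.

*Proof.* With $J=D\nu$, the product rule gives
$$D\operatorname{div}(b\nu)=\sum_k\partial_k(b_kJ+\nu\nabla b_k)-\nu(\nabla^2V)b,\qquad D\Delta\nu=\Delta J-2(\nabla^2V)\nabla\nu-\nu\nabla\Delta V .$$
Multiplying by $e^\varphi$ gives (i), together with
$$e^\varphi D\Delta\nu=\Delta Z-2\nabla\varphi\cdot\nabla Z+(|\nabla\varphi|^2-\Delta\varphi)Z-2(\nabla^2V)(\nabla y-y\nabla\varphi)-y\nabla\Delta V .$$
Now apply $G$ and move it past each coefficient using Lemma B.1. The coefficient $b\cdot\nabla\varphi$ is admissible because $\partial^\alpha\varphi=O(\langle x\rangle^{1-|\alpha|})$. In the term $y(\nabla^2V)b$, commute the two factors in turn.

For $\nu=\mu-\pi$, we have $GZ=j$ and $Gy=z$. Every term not displayed in (ii) is bounded by $C(\|j\|+\|z\|_\Sigma)\le C\sqrt E$. For $\nu=\mu$, we have $GZ=j$ and $Gy=\sigma$. When $b\in C_c^\infty$, $P_b$ is of first order with coefficients in $C_c^\infty$, which gives (iii). ∎

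The last lemma allows $\nabla\rho/\rho$ as a test field even where $\rho$ vanishes. Inequality (B.3) in its proof is classical [4, 15].

**Lemma B.4 (Test fields at vacuum).** Let $0\le\rho\in H^2_{\rm loc}$ and $u\in L^2_{\rm loc}$ satisfy $\int u\operatorname{div}(b\rho)=0$ for all $b\in C_c^\infty$. Then $\int u\operatorname{div}Y=0$ for every compactly supported $Y\in H^1$ with $|Y|\le C(|\nabla\rho|+\rho)$ almost everywhere.

*Proof.* We use two facts from [10, Chapter 7]. First, the gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on its zero set. Second, the product rule holds for $a,a'\in W^{1,1}_{\rm loc}$ whenever $aa'$ and $a\nabla a'+a'\nabla a$ are locally integrable.

For $0\le y\in C_c^\infty$ and $\delta>0$, integration by parts gives
$$\int\frac{|\nabla y|^4}{(y+\delta)^2}=\int\frac{\operatorname{div}(|\nabla y|^2\nabla y)}{y+\delta}\le(2+\sqrt d)\,\|\nabla^2y\|\left(\int\frac{|\nabla y|^4}{(y+\delta)^2}\right)^{1/2}.\tag{B.3}$$
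Apply this to mollifications of $\zeta\rho$, where $\zeta\ge0$ is a cutoff. Fatou's lemma shows that $\mathbf 1_{\rho>0}|\nabla\rho|^2/\rho\in L^2_{\rm loc}$.

The hypothesis says that $u\rho\in W^{1,1}_{\rm loc}$ and $\nabla(u\rho)=u\nabla\rho$. By the product rule, $u_\delta=u\rho/(\rho+\delta)$ belongs to $W^{1,1}_{\rm loc}$, with
$$\nabla u_\delta=\frac{\delta\,u\nabla\rho}{(\rho+\delta)^2}.$$
Therefore
$$|\nabla u_\delta|\,|Y|\le C|u|\Big(\frac{|\nabla\rho|^2}\rho+|\nabla\rho|\Big)\mathbf 1_{\rho>0}\in L^1_{\rm loc},$$
and the left side tends to zero almost everywhere as $\delta\to0$. The product rule and dominated convergence give
$$\int u_\delta\operatorname{div}Y=-\int\nabla u_\delta\cdot Y\longrightarrow0 .$$
Finally, $u_\delta\to u\mathbf 1_{\rho>0}$ in $L^2_{\rm loc}$. Almost everywhere on $\{\rho=0\}$ we have $\nabla\rho=0$, hence $Y=0$, and hence $\operatorname{div}Y=0$. Thus $\int u\operatorname{div}Y=0$. ∎
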